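\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}

\def\eps{\varepsilon}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\F{\mathcal{F}}
\def\W{\mathcal{W}}
\def\DD{\mathcal{D}}
\def\Mc{\mathcal{M}_{\rm cap}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}
\newcommand{\cp}{\mathop{\rm cap}\nolimits}
\newcommand{\dist}{\mathop{\rm dist}\nolimits}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{remark}
\newtheorem{oss}[teo]{Remark}

\title{Almost sure existence of optimal domains in worst-case shape optimization with rough random loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

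\begin{document}

\maketitle

\begin{abstract}
We study worst-case shape optimization for the Poisson equation with Dirichlet conditions in dimension $d\ge2$. The cost is linear in the solution, with a weight $h\ge0$, and the load is known up to an error of size $\delta$ in $L^p$, $1<p<\infty$. Optimal domains were known to exist for positive loads and small $\delta$; in general they do not. We add to the load an arbitrarily small fractional Gaussian field of regularity $s>-2$. If $s\le0$, we prove that for any given load and any given $\delta$ an optimal quasi-open domain exists almost surely. The same holds for every semiconcave cost of one state function, with the noise as a linear term, and no monotonicity is needed. The threshold is sharp: if $s>0$, $\delta>0$, the load is continuous and $h$ is bounded away from zero on some ball, existence fails with positive probability. For $s>0$ the relaxed part of the optimal design is carried by a set of dimension at most $d-2+s$. When $d\ge3$ the existence theorem also covers noises that belong to every $L^q$, $q<\infty$, so that the loads without an optimal domain form a Haar null subset of $L^q$.
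\end{abstract}

\section{Introduction}\label{sintro}

A shape optimization problem with Dirichlet conditions on the free boundary need not have a solution. A minimizing sequence may be pierced by more and more holes, and then its limit is a capacitary measure instead of a domain; see \cite{bdm91,cdm92,bubu05}. The theorem of Buttazzo and Dal Maso \cite{bdm93} gives an optimal domain when the cost decreases as the domain grows. Protecting a design against the worst error in the data can destroy this monotonicity. Our purpose is to show that an error of another kind, random and rough, restores existence, and to find how rough it has to be.

We work with the problem of Bellido, Buttazzo and Velichkov \cite{bbv}. Fix a bounded open set $D\subset\R^d$, $d\ge2$, a weight $h\in L^d(D)$, and numbers $m>0$, $\delta\ge0$, $p\in(1,\infty]$. For a quasi-open set $\O\subset D$, let $u_{\O,f}$ and $w_\O$ be the solutions in $H^1_0(\O)$ of $-\Delta u=f$ and of $-\Delta w=h$. By \cite[Lemma 4.1]{bbv}, the worst value of the linear cost is
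\be\label{wc}
\F(\O,f)=\sup_{\|g\|_{L^p}\le\delta}\Big\{-\int_D h\,u_{\O,f+g}\,dx\Big\}=-\langle f,w_\O\rangle+\delta\|w_\O\|_{L^{p'}}.
\ee
For loads too rough to give $u_{\O,f}\in H^1$, the last expression is taken as the definition. The problem is
\be\label{pb}
\min\big\{\F(\O,f)\ :\ \O\subset D,\ \O\text{ quasi-open},\ |\O|\le m\big\}.
\ee
It is proved in \cite[Theorem 4.2]{bbv} that a solution exists if $h\ge0$, $f$ is bounded below by a positive constant, and $\delta$ is small.

We replace $f$ by $f+\xi$, where $\xi$ is a Gaussian field. The model case is the fractional field of regularity $s>-2$ and amplitude $\eps>0$,
\be\label{frac}
\xi=\eps\sum_{k\in\Z^d}(1+|k|^2)^{-s/2-d/4}\,\gamma_ke_k,
\ee
where $(e_k)$ is the trigonometric basis of a cube containing $\overline D$ and the $\gamma_k$ are independent standard Gaussian variables. The shape is chosen after the noisy load has been observed. We assume $h\ge0$ when $p>2$, and we prove the following.
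\begin{itemize}
\item If $-2<s\le0$, then for any given $f\in L^1(D)$, $\delta$, $m$ and $\eps$, an optimal domain exists almost surely, and all optimal domains have the same $w_\O$ (Theorem \ref{main}). This covers white noise for $d=2,3$ and, at the endpoint $s=0$, the planar Gaussian free field.
\item If $s>0$, existence fails with positive probability, provided that $p<\infty$, $\delta>0$, $f\in C(\overline D)$, and $h\ge0$ is bounded away from zero on some ball (Theorem \ref{sharp}). Still, almost surely the part of the relaxed solution which is neither solid nor void is carried by a set of dimension at most $d-2+s$ (Theorem \ref{dim}).
\item For $d\ge3$ the threshold can be located more finely. Suppose that the frequencies $|k|\approx2^j$ have coefficients comparable to $a_j2^{-jd/2}$, with $a_j$ nonincreasing. For the data of the previous item, existence holds almost surely if and only if $\sum a_j=\infty$, that is, if and only if the noise is not continuous (Theorem \ref{sharp}). The choice $a_j=1/j$ gives a noise in every $L^q$, $q<\infty$. Hence, for $d\ge3$, problem \eqref{pb} is solvable for almost every $f\in L^q(D)$, in the sense of Haar null sets (Corollary \ref{haar}).
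\end{itemize}
The existence results hold for every cost $J(w_\O)-\langle\xi,w_\O\rangle$ with $J$ semiconcave in the sense of Section \ref{sprel}. Among these is the tracking cost $\int|w_\O-u_0|^2\,dx$ with a noisy target, whose deterministic version is the classical example of non-existence.

The proof compares two counts. A relaxed solution which is not a domain can be moved in both senses along many directions. Since its relaxed part has finite Newtonian energy, many of these directions have low frequency. Each of them contributes to the curvature of the optimal value as a function of the noise. On the other hand, Gaussian integration by parts bounds the expected curvature, because $\Delta w_\O$ is a measure of bounded mass. For a rough noise the two counts are incompatible.

Without monotonicity, optimal domains are known to exist under geometric constraints \cite{sve93,bubu05}, for the $r$-Laplacian with $r>d$ \cite{bmv}, and for linear costs with data of arbitrary sign \cite{bv}; the last result is the case $\delta=0$ of \eqref{pb} with $L^2$ data. Stegall's variational principle \cite{ste78} gives existence for a dense set of loads in $H^{-1}(D)$, but it says nothing about a given random load, nor about loads in $L^2$. Random loads are studied in \cite{buma,ddh}, where an average of the cost is minimized, and a white noise term appears together with the perimeter in \cite{cop}.

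Several ideas are borrowed. Multiplicative variations of a capacitary measure are used in \cite{bv}. The link between Gaussian integration by parts and the dimension of the face containing an optimizer comes from the degrees of freedom of constrained least squares \cite{stein81,mw00}. Random linear functionals are used in \cite{bs16} to select extremal solutions of differential inclusions.

Section \ref{sprel} collects the tools. Section \ref{svar} is deterministic and contains the first count. The existence results are proved in Section \ref{sexis}, and the non-existence results in Section \ref{snon}.

\section{Capacitary measures, relaxed states and Gaussian noise}\label{sprel}

We refer to \cite{bubu05} for capacity and quasi-open sets. Functions on $D$ are extended by zero. Sobolev functions are identified with their precise representatives, for which quasi-every point is a Lebesgue point. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the scalar product of $L^2$. After a translation and a dilation, $\overline D\subset(-\pi,\pi)^d$, and we identify this cube with the torus.

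\bigskip\noindent{\bf Capacitary measures.} Let $\Mc(D)$ be the class of nonnegative Borel measures which vanish on sets of zero capacity and are infinite on every set $A$ with $\cp(A\setminus D)>0$. For $\mu\in\Mc(D)$, the space $H^1_\mu=H^1_0(D)\cap L^2(\mu)$ is a Hilbert space for
$$(u,v)_\mu=\int\nabla u\cdot\nabla v\,dx+\int uv\,d\mu.$$
If $F$ is a continuous linear form on $H^1_\mu$, we define $R_\mu F\in H^1_\mu$ by $(R_\mu F,v)_\mu=\langle F,v\rangle$ for all $v\in H^1_\mu$. The operator $R_\mu$ is symmetric and preserves positivity. A quasi-open set $\O$ corresponds to the measure $\mu_\O$, equal to $0$ on $A$ if $\cp(A\setminus\O)=0$ and to $+\infty$ otherwise; thus $w_\O=R_{\mu_\O}h$.

We say that $\mu_n$ $\gamma$-converges to $\mu$ if $R_{\mu_n}F\to R_\mu F$ weakly in $H^1_0(D)$ for every $F\in H^{-1}(D)$. By \cite{dmmo87} (see also \cite{bubu05}), $\Mc(D)$ is sequentially compact for this convergence, and the measures $\mu_\O$ are dense in it. We also need a standard form of Kato's inequality.

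\begin{lemma}\label{kato}
Let $u\in H^1_\mu$, and let $\omega$ be a finite nonnegative measure vanishing on sets of zero capacity. If $(u,v)_\mu\le\int v\,d\omega$ for every bounded nonnegative $v\in H^1_\mu$, then $-\Delta u^++u^+\mu\le\omega$ as distributions on $\R^d$.
\end{lemma}

\begin{proof}
Take $v=\zeta\min(nu^+,1)$ with $0\le\zeta\in C_c^\infty(\R^d)$, discard the nonnegative term $n\int_{\{0<u<1/n\}}\zeta|\nabla u|^2dx$, and let $n\to\infty$.
\end{proof}

\noindent{\bf Kernels and energies.} Let $G$ be the Bessel kernel, that is, the fundamental solution of $1-\Delta$ in $\R^d$, and let $G_\ell(x)=\ell^{-d}G(x/\ell)$. The kernels $G$, $G^{*2}=G*G$ and $G^{*3}$ are positive, have integral one, and are bounded by $Ce^{-|x|/2}$ for $|x|\ge1$. The kernel $G^{*2}$ is bounded if $d\le3$. If $d\ge4$, it behaves at the origin like $|x|^{4-d}$ or $\log(1/|x|)$, and so $G^{*2}(x)\le C|x|^{7/2-d}$ for $|x|\le\sqrt d$.

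Let $\DD_j$, $j\ge1$, be the family of half-open dyadic cubes of side $2^{-j}$. For a finite measure $\sigma$ and $\alpha\ge0$ set
$$I_\alpha(\sigma)=\sum_{j\ge1}2^{j\alpha}\sum_{Q\in\DD_j}\sigma(Q)^2.$$
Summing over the cubes which contain a given pair of points, we get
\be\label{energies}
I_{d-2}(\sigma)\le C\iint G(x-y)\,d\sigma\,d\sigma,\qquad I_\alpha(\sigma)\le C_\alpha\iint\frac{d\sigma\,d\sigma}{|x-y|^\alpha}\quad(\alpha>0).
\ee
The first double integral is the square of the norm of $\sigma$ in $H^{-1}(\R^d)$.

\bigskip\noindent{\bf Relaxed states.} We call $w_\O$ the state of $\O$, and we define the set of relaxed states
$$\W=\big\{w=R_\mu h\ :\ \mu\in\Mc(D),\ |\{w\ne0\}|\le m\big\}.$$
It contains the states of all admissible domains. It is bounded in $H^1_0(D)$, and its elements satisfy $|w|\le M:=\|R_{\mu_D}|h|\|_{L^\infty}<\infty$. By $\gamma$-compactness and Fatou's lemma, $\W$ is compact in $L^2(D)$; we always give it this topology.

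Replacing $\mu$ by $\mu+\mu_{\{w\ne0\}}$ does not change $w$. We always make this replacement, so that
\be\label{normal}
H^1_\mu\subset H^1_0(\{w\ne0\}).
\ee
The \emph{relaxed part} of $w$ is the measure $\nu_w=|w|\mu$ on $\{w\ne0\}$. Testing the equation with $\zeta w$, $\zeta\in C_c^\infty(\R^d)$, shows that $\nu_w$ depends only on $w$ and that
\be\label{defect}
\int|w|\,d\nu_w=\int hw\,dx-\|\nabla w\|^2.
\ee
Hence $\nu_w=0$ if $w$ is the state of a domain. Conversely, if $\nu_w=0$, then $H^1_\mu=H^1_0(\O)$ and $w=w_\O$ for $\O=\{w\ne0\}$.

By Lemma \ref{kato}, $\omega_\pm=|h|+\Delta w^\pm$ are measures with $\omega_\pm\ge w^\pm\mu$. They have compact support, so their mass is $\|h\|_{L^1}$, and they belong to $H^{-1}(\R^d)$. Since $\Delta w=\omega_+-\omega_-$ and $\nu_w\le\omega_++\omega_-$, the measure $\nu_w$ is finite and
\be\label{mass}
|\Delta w|(\R^d)\le2\|h\|_{L^1},\qquad I_{d-2}(\nu_w)<\infty\qquad\text{for every }w\in\W.
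\ee

\noindent{\bf Semiconcave costs.} We call $J:\W\to\R$ \emph{semiconcave} if it is lower semicontinuous and for every $w\in\W\setminus\{0\}$ there is a constant $L_w$ such that
\be\label{semi}
J(w+\phi)+J(w-\phi)-2J(w)\le L_w\int\phi^2\,dx\qquad\text{whenever }w\pm\phi\in\W.
\ee
When $h\ge0$ we allow the right-hand side to be $L_w\int_{\{w>0\}}\phi^2/w\,dx$. This is a weaker requirement, because in that case the states are nonnegative and $|\phi|\le w\le M$.

Adding a term $\int fw\,dx$ with $f\in L^1(D)$ preserves semiconcavity. An integral cost $\int j(x,w)\,dx$ is semiconcave if $j$ is a Carath\'eodory function, $\sup_{|t|\le M}|j(\cdot,t)|\in L^1(D)$, and $t\mapsto j(x,t)-Ct^2$ is concave on $[-M,M]$ for a fixed $C$.

\begin{lemma}\label{wcsemi}
Let $f\in L^1(D)$ and $1<p\le\infty$, with $h\ge0$ if $p>2$. Then the cost $J(w)=-\int fw\,dx+\delta\|w\|_{L^{p'}}$ is semiconcave.
\end{lemma}

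\begin{proof}
The cost is continuous, since $\W$ is bounded in $L^\infty$. Put $r=p'$. By the concavity of $t^{1/r}$, the left-hand side of \eqref{semi} is at most
$$\frac\delta r\|w\|_{L^r}^{1-r}\int\big(|w+\phi|^r+|w-\phi|^r-2|w|^r\big)\,dx.$$
If $r\ge2$, the integrand is at most $r(r-1)M^{r-2}\phi^2$. If $1\le r<2$, the inequality $(1+t)^r\le1+rt+t^2$, valid for $t\ge-1$, bounds it by $2w^{r-2}\phi^2\le2M^{r-1}\phi^2/w$.
\end{proof}

\noindent{\bf The noise.} The functions $e_k=(2\pi)^{-d/2}(\cos k\cdot x+\sin k\cdot x)$, $k\in\Z^d$, form a real orthonormal basis of $L^2$ of the torus, and $-\Delta e_k=|k|^2e_k$. We denote by $\Pi_N$ the projection onto the frequencies $|k|\le N$, and we set
$$\Lambda_1=\{|k|\le2\},\qquad\Lambda_j=\{2^{j-1}<|k|\le2^j\}\quad(j\ge2).$$
Let $\gamma=(\gamma_k)$ be independent standard Gaussian variables. A \emph{noise} is a series
\be\label{noise}
\xi=\sum_{k\in\Z^d}c_k\gamma_ke_k,\qquad0<c_k\le C(1+|k|)^{b-d/2}\quad\text{for some }b<2.
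\ee
The field \eqref{frac} is a noise for every $s>-2$. We use the Salem--Zygmund inequality \cite[Chapter 6]{kahane}: for real numbers $t_k$ and $N\ge2$,
\be\label{sz}
\EE\Big\|\sum_{|k|\le N}t_k\gamma_ke_k\Big\|_{L^\infty}\le C\sqrt{\log N}\,\Big(\sum_{|k|\le N}t_k^2\Big)^{1/2}.
\ee
By \eqref{mass}, every trigonometric polynomial $P$ satisfies
\be\label{pair}
\sup_{w\in\W}|(P,w)|\le C\|(1-\Delta)^{-1}P\|_{L^\infty}.
\ee
If $\xi_j$ is the part of $\xi$ with frequencies in $\Lambda_j$, then $\EE\|(1-\Delta)^{-1}\xi_j\|_{L^\infty}\le C\sqrt j\,2^{j(b-2)}$. So, almost surely, $\sum_j\|(1-\Delta)^{-1}\xi_j\|_{L^\infty}<\infty$. On this event, which is invariant under changes of finitely many $\gamma_k$, the series $\langle\xi,w\rangle=\sum_j(\xi_j,w)$ converges uniformly on $\W$. It defines a linear form on the span of $\W$ which is continuous on $\W$, and which is the usual pairing when $\xi\in H^{-1}$.

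\section{Variations of a relaxed state}\label{svar}

In this section we fix $w=R_\mu h\in\W$, with $\mu$ as in \eqref{normal}, and a Borel set $A$ with $\nu_w(A)>0$.

\bigskip\noindent{\bf The resolvent.} For $\lambda>0$ let $S_\lambda=\lambda R_{\mu+\lambda dx}$ and $z_\lambda=S_\lambda1$. The closure of $H^1_\mu$ in $L^2$ has an orthonormal basis of eigenfunctions of $-\Delta+\mu$, with eigenvalues $\lambda_i>0$. In this basis $S_\lambda$ is the multiplication by $\lambda/(\lambda+\lambda_i)$. Let $\sigma$ be a finite nonnegative measure which vanishes on sets of zero capacity and acts continuously on $H^1_\mu$. Lemma \ref{kato}, applied to $\mu+\lambda dx$, gives $(1-\lambda^{-1}\Delta)S_\lambda\sigma\le\sigma$, and therefore
\be\label{dom}
0\le S_\lambda\sigma\le G_\ell*\sigma,\qquad\ell=\lambda^{-1/2}.
\ee
In particular $0\le z_\lambda\le1$.

\begin{lemma}\label{setE}
There are a compact set $E\subset A\cap D$ and constants $\tau,r_0,\lambda_0>0$ such that $0<\mu(E)<\infty$, $|w|\ge\tau$ on $E$, and
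\begin{align}
\big|\{|w|<\tau/2\}\cap B_r(x)\big|&\le\tfrac12\,6^{-d}|B_r|&&\text{for }x\in E,\ r\le r_0,\label{dens}\\
S_\lambda z_\lambda&\ge\tfrac12\quad\mu\text{-a.e. on }E&&\text{for }\lambda\ge\lambda_0.\label{zl}
\end{align}
\end{lemma}

\begin{proof}
Choose $\tau$ such that $A'=A\cap D\cap\{|w|\ge\tau\}$ has positive $\mu$-measure. This measure is finite because $w\in L^2(\mu)$. The set $\{|w|<\tau/2\}$ has density zero at every Lebesgue point of $w$ in $A'$, hence at $\mu$-almost every point of $A'$.

For $\lambda'<\lambda$ the resolvent identity reads $z_\lambda-z_{\lambda'}=(1-\lambda'/\lambda)S_\lambda(1-z_{\lambda'})$. Thus $z_\lambda$ increases with $\lambda$, and the choice $\lambda'=\lambda/2$ gives
\be\label{half}
S_\lambda z_\lambda\ge S_\lambda z_{\lambda/2}=2z_{\lambda/2}-z_\lambda\ge2z_{\lambda/2}-1.
\ee
Let $u=\min(|w|/\tau,1)\in H^1_\mu$. Then $z_\lambda\ge S_\lambda u$, and $S_\lambda u\to u$ in $H^1_\mu$ as $\lambda\to\infty$. So $z_n$ increases to $1$ at $\mu$-almost every point of $A'$. For $r_0$ small and $n$ large, the points of $A'$ at which \eqref{dens} holds and $z_n\ge3/4$ form a set of positive measure. Take for $E$ a compact subset of positive measure, and put $\lambda_0=2n$. Then \eqref{zl} follows from \eqref{half}.
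\end{proof}

\noindent{\bf Segments of relaxed states.} We fix such a set $E$ and consider the vector space
$$T=\big\{R_\mu(\rho\mu)\ :\ \rho\text{ bounded Borel function},\ \rho=0\text{ outside }E\big\}.$$

\begin{lemma}\label{segment}
Let $J$ be semiconcave. There is $L>0$ such that, for every $\phi\in T$ and all sufficiently small $t$, we have $w\pm t\phi\in\W$ and
$$J(w+t\phi)+J(w-t\phi)-2J(w)\le Lt^2\|\phi\|^2.$$
\end{lemma}

\begin{proof}
Let $\phi=R_\mu(\rho\mu)$ and $\bar\rho=\sup|\rho|$. Testing with $(\pm\phi-\bar\rho)^+$ gives $|\phi|\le\bar\rho$. For $|t|\bar\rho\le\tau/3$ set
$$\mu_t=\Big(1-\frac{t\rho}{w+t\phi}\Big)\mu,$$
where the quotient is zero outside $E$. Then $\mu/2\le\mu_t\le3\mu/2$, and for $v\in H^1_{\mu_t}=H^1_\mu$ we have
$$(w+t\phi,v)_{\mu_t}=(w+t\phi,v)_\mu-t\int\rho v\,d\mu=\int hv\,dx.$$
So $w+t\phi=R_{\mu_t}h$. By \eqref{normal} this function vanishes where $w$ does, hence it belongs to $\W$. This proves the lemma when \eqref{semi} holds as written.

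It remains to show that, when $h\ge0$, the function $U=\phi^2/w$ (with $U=0$ where $w=0$) satisfies $\int U\,dx\le C\|\phi\|^2$, with $C$ independent of $\phi$. Since $w\pm t\phi\ge0$ for some $t>0$, the function $U$ is bounded. Moreover
$$U=\sup_{a\in\mathbb Q}\,(2a\phi-a^2w)^+.$$
By Lemma \ref{kato}, with $\omega=2|a\rho|\mu$, each of these functions is subharmonic in $\R^d\setminus E$. Hence so is $U$, and there we use its upper semicontinuous representative.

Put $B=\{w<\tau/2\}$ and $I=\int_{B^c}U\,dx$, so that $I\le2\tau^{-1}\|\phi\|^2$. Let $d_E=\dist(\cdot,E)$ and $r_1=r_0/3$. For $0<d_E(y)\le r_1$, let $B_y$ be the ball with center $y$ and radius $d_E(y)/2$. We first estimate
$$\Theta=\sup_{y\notin E}\ \min\big(d_E(y),r_1\big)^d\,U(y)<\infty.$$
By the maximum principle in $\{d_E>r_1\}$, it is enough to consider points with $d_E(y)\le r_1$. For these, \eqref{dens} gives $|B\cap B_y|\le2^{-d-1}|B_y|$, while $U\le2^d\Theta\,d_E(y)^{-d}$ on $B_y$. The mean value inequality on $B_y$ yields $d_E(y)^dU(y)\le\Theta/2+CI$. Therefore $\Theta\le CI$.

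Next let $B'=B\cap\{0<d_E\le r_1\}$. The mean value inequality and Fubini's theorem give
$$\int_{B'}U\,dy\le\int\chi U\,dz,\qquad\chi(z)=\int_{B'}\frac{1_{B_y}(z)}{|B_y|}\,dy.$$
Suppose $z\in B_y$, and let $x\in E$ be a nearest point to $z$. Then $|y-x|<2d_E(z)\le r_0$, and the radius of $B_y$ is at least $d_E(z)/3$. So \eqref{dens} gives $\chi\le1/2$. Since $B\cap E=\emptyset$, we conclude that
$$\int U\,dx\le I+\frac12\int U\,dx+|D|\,r_1^{-d}\,\Theta,$$
and the estimate follows.
\end{proof}

\noindent{\bf Full cubes.} Put $\beta=d-3$. For $Q\in\DD_j$, let $\kappa(Q)$ be the supremum of the masses of the measures $\sigma=\rho\mu$, with $\rho\ge0$ bounded and zero outside $E\cap Q$, which satisfy the Frostman condition
\be\label{frost}
\sigma(Q')\le2^{-i\beta}\qquad\text{for all }i\ge j\text{ and }Q'\in\DD_i.
\ee
We call $Q$ \emph{full} if $\kappa(Q)=2^{-j\beta}$, and we denote by $n_j$ the number of full cubes in $\DD_j$. For $d\le3$ a cube is full exactly when $\mu(E\cap Q)>0$. The next lemma says that finite energy requires many full cubes.

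\begin{lemma}\label{cubes}
If $\alpha\ge d-2$ and $I_\alpha(\mu|_E)<\infty$, then
$$\sum_{l\ge1}4^l\Big(1+\sum_{j\le2^l}2^{-j\alpha}n_j\Big)^{-1}<\infty.$$
\end{lemma}

\begin{proof}
Set $x_j=2^{j(\beta-\alpha)}\sum_{Q\in\DD_j}\kappa(Q)$. Let $Q\in\DD_j$ be not full, and add up competitors for its $2^d$ children. The sum has mass less than $2^{-j\beta}$, for otherwise a multiple of it would show that $Q$ is full. So the sum is a competitor for $Q$, and $\sum\kappa(Q')\le\kappa(Q)$, where $Q'$ runs over the children. For a full cube we use only $\kappa(Q')\le2^{-(j+1)\beta}$. Since $\alpha-\beta\ge1$, we get $x_{j+1}\le x_j/2+2^d2^{-j\alpha}n_j$, and thus
\be\label{xup}
\sum_{j\le n}x_j\le2x_1+2^{d+1}\sum_{j\le n}2^{-j\alpha}n_j.
\ee

For a lower bound, let $\sigma=\mu|_E/\mu(E)$, let $Q_i(x)$ be the cube of $\DD_i$ containing $x$, and set
$$M_j(x)=\sum_{i\ge j}2^{i\beta}\sigma(Q_i(x)),\qquad m_j=\int M_j\,d\sigma.$$
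Exchanging the sums gives $\sum_j2^{j(\alpha-\beta)}m_j\le2I_\alpha(\sigma)$. The set $F_j=\{M_j\le2m_j\}$ has $\sigma(F_j)\ge1/2$, and every cube $Q'\in\DD_i$, $i\ge j$, which meets $F_j$ has $\sigma(Q')\le2m_j2^{-i\beta}$. So $(2m_j)^{-1}\sigma|_{F_j\cap Q}$ is a competitor for each $Q\in\DD_j$. It follows that $1/x_j\le4\cdot2^{j(\alpha-\beta)}m_j$, whence $\sum_j1/x_j<\infty$.

By the Cauchy--Schwarz inequality,
$$4^{l-1}\le\Big(\sum_{j\le2^l}x_j\Big)\Big(\sum_{2^{l-1}<j\le2^l}\frac1{x_j}\Big).$$
We divide by the first factor, sum over $l$, and use \eqref{xup}.
\end{proof}

We now show that a fixed proportion of the full cubes of side $2^{-j}$ produce independent variations of frequency $O(2^j)$.

\begin{prop}\label{modes}
There are $c>0$ and $j_1\in\mathbb N$, depending only on $d$, with the following property. For every $j\ge1$ with $4^j\ge\lambda_0$ there is a finite-dimensional subspace $Z\subset T$ such that
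$$\dim Z\ge c\,n_j,\qquad\|\Pi_{2^{j+j_1}}\phi\|^2\ge c\|\phi\|^2\quad\text{for all }\phi\in Z.$$
\end{prop}

\begin{proof}
Put $\ell=2^{-j}$, $\lambda=4^j$ and $S=S_\lambda$. All constants in this proof depend only on $d$. For each full cube $Q\in\DD_j$ we normalize a competitor of mass at least $\ell^\beta/2$. We obtain a probability measure $\sigma_Q$ on $E\cap Q$, with bounded density with respect to $\mu$, such that $\sigma_Q(Q')\le2\cdot2^{-(i-j)\beta}$ for $Q'\in\DD_i$, $i\ge j$. Let $\psi_Q=S\sigma_Q$.

\smallskip\noindent{\it Step 1. The functions $\psi_Q$ are almost orthogonal.} By \eqref{dom},
\be\label{diagup}
\|\psi_Q\|^2\le\iint G_\ell^{*2}(x-y)\,d\sigma_Q\,d\sigma_Q\le C\ell^{-d}.
\ee
The last inequality is immediate for $d\le3$. For $d\ge4$ it follows from $\sigma_Q(B_r(x))\le C(r/\ell)^{d-3}$, $r\le\sqrt d\,\ell$, and from $d-7/2<d-3$. In the same way, using also $G_\ell^{*3}$,
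\be\label{off}
0\le(\psi_Q,\psi_{Q'}),\ (S\psi_Q,\psi_{Q'})\le C\ell^{-d}e^{-\dist(Q,Q')/(2\ell)}\qquad\text{if }\dist(Q,Q')\ge\ell.
\ee
By symmetry and \eqref{zl}, $\int S\psi_Q\,dx=\int Sz_\lambda\,d\sigma_Q\ge1/2$. Since $0\le S\psi_Q\le G_\ell^{*2}*\sigma_Q$, a mass at least $1/4$ of $S\psi_Q$ lies within distance $C\ell$ of $Q$. Hence
\be\label{diaglow}
(S\psi_Q,\psi_Q)\ge\|S\psi_Q\|^2\ge c\,\ell^{-d}.
\ee

Divide the full cubes into $K^d$ classes, according to their position modulo $K\ell\Z^d$, and keep a largest class. If $K=K(d)$ is large, then in each row the sum of the off-diagonal terms \eqref{off} is at most half of the lower bound in \eqref{diaglow}. So every combination $\psi=\sum t_Q\psi_Q$ over this class satisfies
$$(S\psi,\psi)\ge\frac c2\,\ell^{-d}\sum t_Q^2,\qquad\|\psi\|^2\le C\ell^{-d}\sum t_Q^2.$$
These combinations therefore form a space of dimension at least $K^{-d}n_j$, on which $(S\psi,\psi)\ge c_1\|\psi\|^2$ with $c_1=c_1(d)>0$.

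\smallskip\noindent{\it Step 2. Passage to $T$.} With $\psi$ as above we associate
$$\phi=\psi+\lambda R_\mu\psi=\lambda R_\mu\Big(\sum t_Q\sigma_Q\Big)\in T.$$
This map is injective, and we let $Z$ be its image. Let $\psi_i,\phi_i$ be the coefficients of $\psi,\phi$ in the basis of eigenfunctions, and let $s_i=\lambda/(\lambda+\lambda_i)$. Then $\phi_i^2=q_i\psi_i^2$, where $q_i=(1-s_i)^{-2}$ is an increasing function of $s_i$. Thus
$$(S\phi,\phi)\|\psi\|^2-(S\psi,\psi)\|\phi\|^2=\frac12\sum_{i,i'}(s_i-s_{i'})(q_i-q_{i'})\psi_i^2\psi_{i'}^2\ge0,$$
and $(S\phi,\phi)\ge c_1\|\phi\|^2$ on $Z$.

\smallskip\noindent{\it Step 3. Passage to Fourier modes.} The function $u=S\phi\in H^1_0(D)$ satisfies $(u,u)_\mu+\lambda\|u\|^2=\lambda(\phi,u)$. So $\|u\|\le\|\phi\|$ and $\|\nabla u\|\le2^j\|\phi\|$. For $N=2^{j+j_1}$ we obtain
$$c_1\|\phi\|^2\le(\Pi_N\phi,u)+(\phi,u-\Pi_Nu)\le\|\Pi_N\phi\|\,\|\phi\|+2^{-j_1}\|\phi\|^2.$$
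It suffices to choose $j_1$ with $2^{-j_1}\le c_1/2$.
\end{proof}

\section{Optimal domains for random loads}\label{sexis}

Throughout this section $h\in L^d(D)$, $m>0$, $J$ is a semiconcave cost, and $\xi$ is a noise as in \eqref{noise}.

\bigskip\noindent{\bf The shape optimization problem.} We consider
\be\label{rpb}
\min\big\{J(w_\O)-\langle\xi,w_\O\rangle\ :\ \O\subset D,\ \O\text{ quasi-open},\ |\O|\le m\big\}.
\ee
By Lemma \ref{wcsemi}, this includes problem \eqref{pb} with load $f+\xi$, for $f\in L^1(D)$, provided that $h\ge0$ if $p>2$. The relaxed problem is
\be\label{relax}
\min\big\{J(w)-\langle\xi,w\rangle\ :\ w\in\W\big\}.
\ee
It has a solution almost surely, because $\W$ is compact.

\begin{lemma}\label{gauss}
Almost surely, the solution $w$ of \eqref{relax} is unique. Moreover, there are nonnegative random variables $Y_k$ with the following properties.
\begin{enumerate}
\item[(a)] Almost surely, whenever $T$ and $L$ are associated with $w$ as in Section \ref{svar} and $Z\subset T$ is finite-dimensional, the orthogonal projection $P_Z$ onto $Z$ satisfies $\|P_Ze_k\|^2\le LY_k$ for all $k$.
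\item[(b)] For every $n\ge1$ we have $\displaystyle\sum_{j\le n}2^{j(2-d/2)}\sum_{k\in\Lambda_j}c_k\,\EE Y_k\le Cn$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi(\gamma)=\max_{\W}\{\langle\xi,\cdot\rangle-J\}$. It is measurable, being the almost sure limit of the maxima for the truncated series. As a function of a single coordinate $\gamma_k$, it is convex and Lipschitz. By Fubini's theorem, almost surely and for every $k$, it has a first derivative $\partial_k\Phi$ and a pointwise second derivative $\partial_k^2\Phi\ge0$ in that coordinate. The latter is the limit of the symmetric second difference quotients. We work on this event and set $Y_k=c_k^{-2}\partial_k^2\Phi$.

Write $\Phi_k(t)$ for the value of $\Phi$ when $\gamma_k$ is replaced by $\gamma_k+t$. Any solution $w$ of \eqref{relax} gives $\Phi_k(t)\ge\Phi_k(0)+tc_k(e_k,w)$. Hence $\partial_k\Phi=c_k(e_k,w)$ for all $k$. This shows that $w$ is unique and that its Fourier coefficients are measurable.

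For $\phi\in T$ and small $t$, we use $w\pm t\phi$ as a competitor for $\Phi_k(\pm t)$. The terms $\pm t\langle\xi,\phi\rangle$ cancel, and Lemma \ref{segment} gives
$$\Phi_k(t)+\Phi_k(-t)-2\Phi_k(0)\ge t^2\big(2c_k(e_k,\phi)-L\|\phi\|^2\big).$$
The choice $\phi=(c_k/L)P_Ze_k$ proves (a).

The pointwise second derivative of a convex function of one variable is the density of the absolutely continuous part of its distributional second derivative, which is a nonnegative measure. Integration by parts against the Gaussian density therefore gives $\EE\,\partial_k^2\Phi\le\EE[\gamma_k\partial_k\Phi]$, that is,
$$c_k\,\EE Y_k\le\EE\big[\gamma_k(e_k,w)\big].$$
So the sum in (b) is at most $\EE(P,w)$, where $P=\sum_{j\le n}2^{j(2-d/2)}\sum_{k\in\Lambda_j}\gamma_ke_k$. The polynomial $(1-\Delta)^{-1}P$ has degree $2^n$, and the variances of its coefficients add up to at most $C\sum_{j\le n}2^{j(4-d)}2^{-4j}2^{jd}=Cn$. By \eqref{pair} and \eqref{sz}, $\EE(P,w)\le Cn$.
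\end{proof}

\begin{prop}\label{key}
Let $s\ge0$ and $\alpha=d-2+s$. Suppose that $c_k\ge a_j2^{-j(s+d/2)}$ for $k\in\Lambda_j$, where $(a_j)$ is positive and nonincreasing, with $\sum a_j=\infty$ if $\alpha>0$, and $\sum a_j/j=\infty$ if $\alpha=0$. Then, almost surely, the solution $w$ of \eqref{relax} satisfies $\nu_w(A)=0$ for every Borel set $A$ such that $I_\alpha(\nu_w|_A)<\infty$.
\end{prop}

\begin{proof}
Set
$$N_j=\sum_{|k|\le2^j}Y_k,\qquad X_n=\sum_{j\le n}2^{-j\alpha}N_j,\qquad V_l=4^{-l}(1+X_{2^l}).$$
By Lemma \ref{gauss}(b) and the monotonicity of $(a_j)$,
$$\EE\sum_{j\le n}2^{-j\alpha}\sum_{k\in\Lambda_j}Y_k\le\frac{Cn}{a_n}.$$
Exchanging the sums in $X_n$, we find $\EE X_n\le Cn/a_n$ if $\alpha>0$, and $\EE X_n\le Cn^2/a_n$ if $\alpha=0$. Thus $\EE V_l\le C/t_l$, where $t_l=2^la_{2^l}$ in the first case and $t_l=a_{2^l}$ in the second. In both cases $\sum t_l=\infty$, by Cauchy's condensation test. The Cauchy--Schwarz inequality gives
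$$\Big(\sum_{l\ge1}\frac1{V_l}\Big)^{-1}\le\Big(\sum_{l\le n}t_l\Big)^{-2}\sum_{l\le n}t_l^2V_l.$$
The expectation of the right-hand side is at most $C/\sum_{l\le n}t_l$, which tends to zero. Hence
\be\label{diverge}
\sum_{l\ge1}\frac1{V_l}=\infty\qquad\text{almost surely}.
\ee

Fix a realization for which \eqref{diverge} and Lemma \ref{gauss}(a) hold. Suppose that $\nu_w(A)>0$ and $I_\alpha(\nu_w|_A)<\infty$, and let $E\subset A$ be given by Lemma \ref{setE}. Since $\mu|_E\le\tau^{-1}\nu_w|_A$, Lemma \ref{cubes} applies. For large $j$, let $Z$ be the space of Proposition \ref{modes} and $(\phi_i)$ an orthonormal basis of it. Then
$$c^2n_j\le\sum_i\|\Pi_{2^{j+j_1}}\phi_i\|^2=\sum_{|k|\le2^{j+j_1}}\|P_Ze_k\|^2\le LN_{j+j_1}.$$
So, for large $l$, we have $1+\sum_{j\le2^l}2^{-j\alpha}n_j\le C'(1+X_{2^{l+1}})$, where $C'$ depends on the realization but not on $l$. Lemma \ref{cubes} now gives $\sum_l1/V_l<\infty$, which contradicts \eqref{diverge}.
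\end{proof}

\begin{teo}\label{main}
Let $J$ be semiconcave, and let $\xi$ be a noise with $c_k\ge a_j2^{-jd/2}$ for $k\in\Lambda_j$. Assume that $(a_j)$ is positive and nonincreasing, and that
$$\sum_ja_j=\infty\quad\text{if }d\ge3,\qquad\sum_j\frac{a_j}j=\infty\quad\text{if }d=2.$$
Then, almost surely, problem \eqref{rpb} has a solution. All solutions have the same state $w$, and the states of every minimizing sequence converge to $w$ strongly in $H^1_0(D)$. If $h>0$ almost everywhere, the optimal domain is unique up to a set of zero capacity. In particular, these conclusions hold for the field \eqref{frac} with $-2<s\le0$ and any $\eps>0$.
\end{teo}

\begin{proof}
Let $w$ be the solution of \eqref{relax}. By \eqref{mass}, we can apply Proposition \ref{key} with $s=0$ and $A=\R^d$. Thus $\nu_w=0$, and $w$ is the state of the admissible set $\{w\ne0\}$. This set solves \eqref{rpb}, and the problems \eqref{rpb} and \eqref{relax} have the same value. Since $w$ is unique, it is the state of every optimal domain. If $h>0$, then $\O=\{w_\O>0\}$ up to a set of zero capacity, so the state determines the domain.

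By compactness, lower semicontinuity and uniqueness, the states $w_n$ of a minimizing sequence converge to $w$ in $L^2$ and weakly in $H^1_0(D)$. The convergence is strong because $\|\nabla w_n\|^2=(h,w_n)\to(h,w)=\|\nabla w\|^2$. Finally, for the field \eqref{frac} with $s\le0$ we can take $a_j$ constant.
\end{proof}

\begin{teo}\label{dim}
Let $J$ be semiconcave, and let $\xi$ be the field \eqref{frac} with $s>0$. Almost surely, the relaxed part $\nu_w$ of the solution of \eqref{relax} is concentrated on a set of Hausdorff dimension at most $d-2+s$. In particular, if $s<2$, it is singular with respect to the Lebesgue measure.
\end{teo}

\begin{proof}
Put $\alpha=d-2+s$ and $v(x)=\int|x-y|^{-\alpha}\,d\nu_w(y)$. By \eqref{energies}, the restriction of $\nu_w$ to $\{v\le n\}$ has finite $I_\alpha$. So Proposition \ref{key}, with $a_j$ constant, shows that $\nu_w$ is concentrated on $\{v=\infty\}$. At each point $x$ of this set, $\limsup_{r\to0}r^{-\alpha'}\nu_w(B_r(x))=\infty$ for every $\alpha'>\alpha$. Since $\nu_w$ is finite, Vitali's covering lemma gives $\mathcal H^{\alpha'}(\{v=\infty\})=0$.
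\end{proof}

\subsection{Loads in Lebesgue spaces}

A subset of a separable Banach space is \emph{Haar null} \cite{chr72} if it is contained in a Borel set all of whose translates are null for some fixed Borel probability measure. In finite dimension these are exactly the sets of Lebesgue measure zero.

\begin{cor}\label{haar}
Let $d\ge3$, $1\le q<\infty$, and let $J$ be semiconcave. The set of $f\in L^q(D)$ for which $J(w_\O)-\int fw_\O\,dx$ has no minimizer among the quasi-open sets $\O\subset D$ with $|\O|\le m$ is Haar null. In particular, if $h\ge0$ or $p\le2$, then for any given $\delta\ge0$ the loads for which \eqref{pb} has no solution form a Haar null subset of $L^q(D)$.
\end{cor}

\begin{proof}
Let $\mathcal B_n$ be the set of $f$ for which some minimizer $w$ of $J(w)-\int fw\,dx$ on $\W$ satisfies $\int|w|\,d\nu_w\ge1/n$. By \eqref{defect}, this integral is upper semicontinuous on the compact set $\W$, so $\mathcal B_n$ is closed. Every load without an optimal domain belongs to $\mathcal B=\bigcup_n\mathcal B_n$.

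Take $c_k=j^{-1}2^{-jd/2}$ for $k\in\Lambda_j$. Then $\sum c_k^2<\infty$, so $\xi(x)$ is Gaussian with bounded variance, and $\xi\in L^q(D)$ almost surely. For each $f\in L^q(D)$, Theorem \ref{main}, applied to the cost $J(w)-\int fw\,dx$, shows that $f+\xi\notin\mathcal B$ almost surely.
\end{proof}

\begin{oss}
Semiconcavity cannot be replaced by Lipschitz continuity. Let $m\ge|D|$, let $w_*\in\W$ have $\nu_{w_*}\ne0$, and take $J(w)=\|w-w_*\|$. For every load with $\|f\|<1$, the only relaxed minimizer is $w_*$. Since the domains are dense, no optimal domain exists.
\end{oss}

\section{Non-existence for continuous noise}\label{snon}

In this section $1<p<\infty$, $\delta>0$ and $m>0$. We assume that $h\in L^d(D)$ is nonnegative and is bounded below by a positive constant on some ball. We write $\F(w,f)=-\int fw\,dx+\delta\|w\|_{L^{p'}}$, and we use the convex set
$$\mathcal K=\big\{w\in H^1_0(D)\ :\ w\ge0,\ \Delta w+h\ge0\text{ in }D\big\}.$$
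As in \cite{cdm92}, this is the compact set $\{R_\mu h:\mu\in\Mc(D)\}$. One inclusion is Lemma \ref{kato}. For the other, take $\mu=(\Delta w+h)/w$ on $\{w>0\}$ and $\mu=+\infty$ elsewhere.

\begin{prop}\label{open}
There are $f_0\in C(\overline D)$ and $\eta>0$ such that problem \eqref{pb} has no solution whenever $\|f-f_0\|_{L^\infty}\le\eta$.
\end{prop}

\begin{proof}
Choose concentric balls $B_r\subset B_{2r}\subset B_{3r}$, compactly contained in $D$, such that $|B_{3r}|\le m$ and $h$ is bounded away from zero on $B_{3r}$. Take $0\le\zeta\in C_c^\infty(B_{2r})$ with $\|\zeta\|_{L^{p'}}=1$, positive on $\overline{B_r}$ and not superharmonic in $B_r$. By weak compactness and the equality case of H\"older's inequality,
$$\theta=\max\Big\{\int\zeta^{p'-1}u\,dx\ :\ u\ge0,\ \|u\|_{L^{p'}(D)}\le1,\ -\Delta u\ge0\text{ in }B_r\Big\}<1.$$
Fix $t$ with $t\theta<\delta<t$. Choose $0\le\bar v\in C_c^\infty(B_{3r})$ with $-\Delta\bar v\ge1+t\zeta^{p'-1}$ on $B_{2r}$, and set
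$$f_0=\min\big\{-\Delta\bar v-1,\ t\zeta^{p'-1}-\dist(\cdot,B_{2r})\big\}.$$
Then $f_0\le t\zeta^{p'-1}$, with equality on $B_{2r}$. A small positive multiple of $\zeta$ belongs to $\mathcal K$. So, if $\eta$ is small and $\|f-f_0\|_{L^\infty}\le\eta$, the following hold:
\begin{enumerate}
\item[(i)] $\min_{\mathcal K}\F(\cdot,f)<0$;
\item[(ii)] $\F(w,f)\ge0$ for every $w\in\mathcal K$ which is superharmonic in $B_r$;
\item[(iii)] $f\le-\Delta\bar v-1/2$ in $D$, and $f$ is bounded below by a positive constant in $B_r$.
\end{enumerate}

Let $w$ be any minimizer of $\F(\cdot,f)$ on $\mathcal K$; by (i), $w\ne0$. Since $\mathcal K$ is convex, $w$ maximizes on $\mathcal K$ the linear functional $(F,\cdot)$, where
$$F=f-\delta\|w\|_{L^{p'}}^{1-p'}w^{p'-1}\le f.$$
Following \cite[Section 5]{bv}, let $v$ solve the obstacle problem with load $F$, that is, let $v$ minimize $\frac12\|\nabla v\|^2-(F,v)$ among the nonnegative functions of $H^1_0(D)$. Then $\omega=-\Delta v-F$ and $\omega'=\Delta w+h$ are nonnegative measures in $H^{-1}(D)$, and $\omega(\{v>0\})=0$. So $v$ solves the Dirichlet problem with load $F$ in $\{v>0\}$, and
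$$(h,v)=\big(F,w_{\{v>0\}}\big)\le(F,w)=(h,v)-\int v\,d\omega'-\int w\,d\omega.$$
Therefore
\be\label{slack}
\int v\,d\omega'=\int w\,d\omega=0.
\ee

By (iii), $\bar v$ is a nonnegative supersolution, so $v\le\bar v$. Outside the support of $\bar v$ we thus have $\omega=-F\ge1/2$, and \eqref{slack} gives $w=0$ there. Hence $w$ is the state of a measure in $\Mc(B_{3r})$, and so it is a limit of states of subsets of $B_{3r}$. These sets are admissible in \eqref{pb}. It follows that the infimum in \eqref{pb} equals $\min_{\mathcal K}\F(\cdot,f)$.

Suppose now that $\O$ solves \eqref{pb}. Then the argument above applies to $w=w_\O$, and in addition $\int w\,d\omega'=(h,w)-\|\nabla w\|^2=0$. So $\omega'$ is concentrated on $\{v=0\}\cap\{w=0\}$. The function $w$ is upper semicontinuous in $D$, being the sum of a subharmonic function and of the continuous potential of $h$. If $x\in B_r$ and $w(x)=0$, then by (iii) $F$ is bounded below by a positive constant near $x$. Since $-\Delta v\ge F$ and $v\ge0$, this gives $v(x)>0$. Thus $\omega'(B_r)=0$, and $-\Delta w=h\ge0$ in $B_r$. This contradicts (i) and (ii).
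\end{proof}

\begin{teo}\label{sharp}
Let $p$, $\delta$, $m$ and $h$ be as at the beginning of this section, and let $f\in C(\overline D)$. Consider problem \eqref{pb} with load $f+\xi$. If the noise $\xi$ is almost surely continuous, then with positive probability there is no solution. Consequently:
\begin{enumerate}
\item[(a)] for the field \eqref{frac}, with $d\ge2$, $s>-2$ and $\eps>0$, a solution exists almost surely if and only if $s\le0$;
\item[(b)] if $d\ge3$ and $C^{-1}a_j\le2^{jd/2}c_k\le Ca_j$ for $k\in\Lambda_j$, with $(a_j)$ positive and nonincreasing, a solution exists almost surely if and only if $\sum a_j=\infty$.
\end{enumerate}
In both cases the condition holds exactly when $\xi$ is not almost surely continuous.
\end{teo}

\begin{proof}
If $\xi$ is almost surely continuous, its law is a centered Gaussian measure on the continuous functions on the torus. The support of this measure is the closure of its Cameron--Martin space \cite[Theorem 3.6.1]{bog}, which contains all trigonometric polynomials. So $\|f+\xi-f_0\|_{L^\infty(D)}\le\eta$ with positive probability, and Proposition \ref{open} applies.

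The ``if'' parts of (a) and (b) follow from Theorem \ref{main} and Lemma \ref{wcsemi}. By the first assertion, $\xi$ is then not almost surely continuous. In the remaining cases we have $c_k\le Ca_j2^{-jd/2}$ for $k\in\Lambda_j$, with $(a_j)$ nonincreasing and summable; in (a) we take $a_j=2^{-js}$. By \eqref{sz},
$$\EE\Big\|\sum_{2^l\le j<2^{l+1}}\xi_j\Big\|_{L^\infty}\le C\,2^{l/2}\big(2^la_{2^l}^2\big)^{1/2}=C\,2^la_{2^l}.$$
This is summable in $l$, so $\xi$ is almost surely continuous, and the first assertion applies.
\end{proof}

\begin{oss}
Three questions are left open. For $d=2$, we do not decide the case in which $\sum a_j=\infty$ but $\sum a_j/j<\infty$; in particular, Corollary \ref{haar} is not proved in the plane. We do not know whether the bound $d-2+s$ of Theorem \ref{dim} is attained. Finally, the optimal sets of Theorem \ref{main} are only shown to be quasi-open.
\end{oss}

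\end{document}
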